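# Noise and Memory in Stochastic Gradient Descent: No Rotation-Equivariant Method with Limited Memory Beats Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed linear update rule, the effect of noise on stochastic gradient descent (SGD) in a quadratic loss can be computed exactly. Much less is known about what the best update rule can achieve. We answer this question for streaming least squares with Gaussian data in dimension $D$ and condition number $\kappa$. We consider all rotation-equivariant methods that store $M$ vectors. Their coefficients may depend on the data in any nonlinear way, and they may store unlimited scalar information. For $2\le M\le cD/(\kappa\log^6\kappa)$, we prove that reducing the squared error by a factor $\varepsilon$ takes $\Theta(D\sqrt\kappa\log(1/\varepsilon))$ samples. Two-vector momentum is therefore optimal up to a universal constant, although $D$ stored vectors allow exact recovery from $D$ samples. Applications include a limit on low-rank versions of Newton's method and natural gradient descent, an equivariant version of a conjecture of Sharan, Sidford and Valiant with the sharp exponent, and a lower bound for every spectrum whose density is bounded below.

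## 1. Introduction

Liu, Ziyin and Ueda (2021) solved for the stationary fluctuation of SGD and several of its variants at a finite learning rate. In their formulas, the fluctuation of SGD and momentum diverges when the learning rate reaches a threshold set by the sharpest direction, and this limits progress in the flat directions. Damped Newton's method (DNM) and natural gradient descent (NGD) have no such curvature-dependent threshold. However, these two methods use a $D\times D$ matrix, which a large model cannot afford.

Many algorithms try to obtain the benefit of DNM from a few stored vectors. They adapt the learning rate, reuse recent samples, or learn a low-rank preconditioner. Their dynamics is nonlinear even in a quadratic loss, so the covariance obeys no closed equation. We ask whether any of them can improve on momentum. Our contributions are:

- We prove a lower bound of order $D\sqrt\kappa\log(1/\varepsilon)$ samples for all rotation-equivariant methods with limited memory. It matches the accelerated SGD of Jain et al. (2018) up to a universal constant.
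- We derive it from a fluctuation–response inequality that holds for adaptive methods and for every covariance matrix with enough eigenvalues near its largest one.
- We deduce that, within this class, removing the dependence on $\kappa$ requires $\Omega(D)$ stored vectors.

Section 2 gives the background and Section 3 discusses related works. Section 4 states the main results and Section 5 applies them. All proofs are in the appendices. Table 1 is a summary.

**Table 1.** Worst-case number of samples needed to reduce the squared error by a factor $\varepsilon$.

| Stored vectors | Previous work | This work |
|---|---|---|
| $2\le M\le cD/(\kappa\log^6\kappa)$ | $O(D\sqrt\kappa\log\frac1\varepsilon)$; lower bounds for particular rules | $\Theta(D\sqrt\kappa\log\frac1\varepsilon)$ |
| $M\le cD$ | – | $\Omega\big(D\min\big\{\sqrt\kappa,\frac{\sqrt{D/M}}{\log^3(D/M)}\big\}\log\frac1\varepsilon\big)$ |
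| $M=D$ | at most $D$ | – |

## 2. Background

The data are independent pairs $(x_t,y_t)$ with $x_t\sim\mathcal N(0,K)$ and $y_t=x_t^{\rm T}w^*$, where $K$ is positive definite. The loss is
$$L(w)=\tfrac12(w-w^*)^{\rm T}K(w-w^*).$$
Our lower bounds remain true under independent label noise, because a method could add such noise itself.

A simple case shows the mechanism. Let $K=kI_d$, and take one step of SGD with learning rate $\lambda$ and one sample. The mean squared error is multiplied by $(1-\lambda k)^2+(d+1)\lambda^2k^2$, where the second term is due to sampling noise. For any complex $z$, the Cauchy–Schwarz inequality gives
$$|1-\lambda z|^2\le\big[(1-\lambda k)^2+(d+1)\lambda^2k^2\big]\Big(1+\frac{|1-z/k|^2}{d+1}\Big).$$
Now take $n$ steps with prescribed learning rates. Let $e_n$ be the error, and let $q(z)=\prod_t(1-\lambda_tz)$ be the noise-free response of the method to curvature $z$. Then
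$$|q(z)|^2\le\frac{\mathbb E|e_n|^2}{|e_0|^2}\exp\Big(\frac{n|1-z/k|^2}{d+1}\Big).\tag{1}$$
Thus a small fluctuation at curvature $k$ restricts the response at every complex curvature. Since $q(0)=1$, such restrictions at many values of $k$ limit the speed of convergence.

An adaptive method has no response polynomial in this sense, because its coefficients are correlated with the noise. The main work below is to construct a substitute.

## 3. Related Works

**Momentum and Noise.** Jain et al. (2018) showed that a form of Nesterov momentum accelerates streaming least squares, and left a matching lower bound open. Kidambi et al. (2018) and Morwani et al. (2026) proved lower bounds for particular momentum rules. Mohammadi et al. (2022) proved tradeoffs between speed and fluctuation for two-step momentum. Yarotsky (2025) described stationary linear methods with memory by contours in the complex plane. These works concern coefficients that are fixed in advance.

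**Memory–Sample Tradeoffs.** Sharan, Sidford and Valiant (2019) proved a lower bound of order $D\log\log(1/\varepsilon)$ for isotropic Gaussian regression with subquadratic memory. A recent preprint (OpenAI, 2026) obtains $D\log(1/\varepsilon)$. These bounds apply to arbitrary algorithms but contain no condition number. Sharan et al. conjectured that ill-conditioned data require either $\Omega(D^2)$ bits or $D\,{\rm poly}(\kappa)$ samples. Kelner et al. (2022) showed that spectra with a few separated clusters are much easier. A memory-constrained preconditioned method, with a memory-dependent lower bound, appears in arXiv:2612.08755. We know of no earlier bound of order $D\sqrt\kappa$ for adaptive methods.

**Polynomials and Symmetry.** Lower bounds through residual polynomials are classical (Nemirovski and Yudin, 1983), as is their connection with potential theory (Driscoll et al., 1998). Such bounds count exact gradients and do not produce the factor $D$. The description of equivariant algorithms by spans and inner products is also known (Warmuth et al., 2014; Villar et al., 2021). Lemma 1 below uses the standard device of integrating by parts along a symmetry.

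## 4. Theory of Limited-Memory SGD

We write $|\cdot|$ for the Euclidean norm and $\log^+x=\max(\log x,0)$. The letters $c,C$ denote positive universal constants, which may change from line to line.

### 4.1 Methods with $M$ Vectors

An **$M$-vector method** stores $v_1,\dots,v_M\in\mathbb R^D$. Initially these are independent standard Gaussian vectors, which the method is free to discard. At step $t$:

1. It records $y_t$ and all inner products among $x_t,v_1,\dots,v_M$.
2. It replaces each $v_a$ by a linear combination of $x_t,v_1,\dots,v_M$. The coefficients are arbitrary measurable functions of everything recorded so far and of an independent random seed.

After $n$ steps it outputs $\hat w_n=v_1$. We write $e_n=w^*-\hat w_n$. Computation, precision and scalar storage are unlimited, and the rule may be tuned to the problem.

*Remark.* This is the general form of an update that, for each value of the seed, commutes with orthogonal transformations of $\mathbb R^D$. Invariant scalars are functions of inner products. An equivariant output lies in the span of the inputs, since it is fixed by the reflection through that span.

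Minibatch gradients and Hessian–vector products can be accumulated in stored vectors. The class therefore contains, at any batch size, SGD with any momentum and schedule, iterate averaging, gradient normalization, norm clipping, adaptive scalar learning rates, conjugate gradients and Anderson acceleration. It also contains methods with a replay buffer, whose samples count towards $M$. It excludes coordinate-wise methods such as Adam, and methods that draw fresh random vectors during the run.

### 4.2 Optimal Sample Complexity

**Theorem 1** (Speed limit under limited memory). *Let $\kappa\ge100$ and $1\le M\le cD/(\kappa\log^6\kappa)$. There is a covariance $K$ with smallest eigenvalue $1$ and largest eigenvalue $\kappa$ for which the following hold.*

*(a) There is a unit vector $w^*$ such that every $M$-vector method satisfies, for all $n\ge1$,*
$$\mathbb E\log^+\frac1{|e_n|^2}\le\frac{Cn}{D\sqrt\kappa}+\frac1\kappa.\tag{2}$$

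*(b) For another choice of $w^*$, the same bound holds for $\mathbb E\log^+[L(0)/L(\hat w_n)]$.*

*(c) If $w^*$ is uniform on the unit sphere, (2) holds with $17$ in place of $1/\kappa$.*

*Remark.* The bound is on the logarithm of the error, so it describes typical runs and is not caused by rare large fluctuations. By Markov's inequality, the probability that $|e_n|^2\le\varepsilon<1$ is at most the right side of (2) divided by $\log(1/\varepsilon)$.

The matching upper bound is known (Jain et al., 2018; see also Liu and Belkin, 2020). We include a short proof for completeness.

**Proposition 1** (Accelerated SGD). *There is a 2-vector method such that, for all $w^*$ and all $K$ with spectrum in $[1,\kappa]$,*
$$\mathbb E|e_n|^2\le2|w^*|^2\exp\Big(-\frac n{(D+2)\sqrt\kappa}\Big).$$

Let $n_M(\varepsilon)$ be the least $n$ for which some $M$-vector method achieves $|e_n|^2\le\varepsilon|w^*|^2$ with probability at least $1/2$, for every $w^*$ and every $K$ with spectrum in $[1,\kappa]$. Applying Markov's inequality to both results gives the following.

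**Corollary 1.** *If $\kappa\ge100$, $2\le M\le cD/(\kappa\log^6\kappa)$ and $0<\varepsilon\le1/2$, then*
$$cD\sqrt\kappa\log(1/\varepsilon)\le n_M(\varepsilon)\le CD\sqrt\kappa\log(1/\varepsilon).$$

In contrast, $n_D(\varepsilon)\le D$. If the rows of $X$ are $D$ samples and $y$ holds their labels, then $w^*=X^{\rm T}(XX^{\rm T})^{-1}y$.

### 4.3 A Fluctuation–Response Inequality

Now let $K$ be any positive definite matrix. Let $N$ be the number of its eigenvalues in $[\|K\|/2,\|K\|]$. A **band** is a subspace $E$ spanned by eigenvectors whose eigenvalues are within a factor of two of each other. For $z\in\mathbb C$, put
$$r_E(z)=\max\{|1-z/k|:\ k\text{ is an eigenvalue of }K\text{ on }E\}.$$

**Theorem 2** (Fluctuation–response inequality). *Fix $w^*$, an $M$-vector method, and $n\ge1$. Let $b$ be an integer with $M\le b\le N/32$, and put $\vartheta=M/b+b/N$. There is a random polynomial $q$ with $q(0)=1$ that has the following property. Let $E$ be any band of dimension $d\ge32b$ whose orthogonal projection $P$ satisfies $Pw^*\ne0$. Then $Pe_n\ne0$ almost surely, and for every $z\in\mathbb C$,*
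$$\mathbb E\log^+\frac{|q(z)|^2\,|Pw^*|^2}{|Pe_n|^2}\le\frac Cd\Big[n\big(r_E(z)^2+\vartheta\big)+M\Big].\tag{3}$$

*Remark.* This extends (1) to adaptive methods, and one polynomial serves all bands. The cost of adaptivity is $\vartheta$, which is of order $\sqrt{M/N}$ when $b\approx\sqrt{MN}$.

Call a compactly supported probability measure $\omega$ on $\mathbb C$ a **Jensen measure** if $\log|q(0)|\le\int\log|q|\,d\omega$ for every polynomial $q$. The point mass at $0$ is one. So is the harmonic measure at $0$ of a bounded domain containing $0$, because $\log|q|$ is subharmonic.

**Corollary 2.** *Let $E_i$ be finitely many bands as in Theorem 2, with dimensions $d_i$ and projections $P_i$. Let $\omega_i$ be positive measures, of masses $m_i$, whose sum is a Jensen measure. Then*
$$\mathbb E\log^+\prod_i\Big(\frac{|P_iw^*|^2}{|P_ie_n|^2}\Big)^{m_i}\le C\sum_i\frac1{d_i}\Big[n\int r_{E_i}^2\,d\omega_i+m_i(n\vartheta+M)\Big].\tag{4}$$

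To prove Theorem 1, we place at least half of the eigenvalues at $\kappa$ and the rest at $O(\log^3\kappa)$ points of $[1,\kappa]$. We then take $\omega$ to be a harmonic measure that lies almost entirely close to these points.

## 5. Applications

### 5.1 Second-Order Methods

Consider DNM with one sample per step and learning rate matrix $K^{-1}/(D+2)$. Since $\mathbb E[(x^{\rm T}K^{-1}x)xx^{\rm T}]=(D+2)K$, each step multiplies the expected loss by $1-1/(D+2)$, whatever the value of $\kappa$.

Practical versions of DNM and NGD replace $K^{-1}$ by a multiple of the identity plus a low-rank correction learned from the data. Examples are online L-BFGS (Schraudolph et al., 2007), low-rank online NGD (Le Roux et al., 2007), and online Newton steps with Frequent Directions or Oja sketches (Luo et al., 2016). With zero or Gaussian initialization and no coordinate-wise scaling or blocking, each is an $M$-vector method with $M$ proportional to its rank.

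By Theorem 1(b), all of them are slower than DNM by a factor of order $\sqrt\kappa$ or more in the worst case, as long as the rank is at most $cD/(\kappa\log^6\kappa)$. The same holds for every other equivariant way of learning the correction.

### 5.2 Memory–Sample Tradeoff

**Corollary 3.** *If $\kappa\ge100$, $M\le cD$ and $0<\varepsilon\le1/2$, then*
$$n_M(\varepsilon)\ge cD\min\Big\{\sqrt\kappa,\ \frac{\sqrt{D/M}}{\log^3(D/M)}\Big\}\log\frac1\varepsilon.$$

Hence a method that halves the error in $O(D)$ samples for every $\kappa$ must store $\Omega(D)$ vectors, that is, $\Omega(D^2)$ numbers. If $M\le D^{1-\Omega(1)}$ and $\kappa\le D^{O(1)}$, then $D\kappa^{\Omega(1)}$ samples are needed. This is the tradeoff conjectured by Sharan et al. (2019), for equivariant methods and with memory counted in vectors. Theorem 1(c) gives it for a uniformly random target and a small constant error.

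### 5.3 Spectra with a Density

The slowdown also occurs for spectra that are not specially designed.

**Theorem 3.** *Let $D\to\infty$ with $M=o(D)$. Suppose that the spectrum of $K$ lies in a fixed interval $[1,\kappa]$ and that its empirical distribution converges weakly to $\mu$. Suppose $\mu$ has a density bounded below by a positive constant on $[1,\kappa]$. Let $w^*$ be uniform on the unit sphere. For every $r\in(1,\kappa]$ there is a constant $A=A(\mu,r)$ such that any sequence of $M$-vector methods satisfies, for all $t>0$,*
$$\limsup_{D\to\infty}\ \mathbb E\log^+\frac1{|e_{\lceil tD\rceil}|^2}\le A+\frac{Ct}{\sqrt r\,\mu([r/2,r])}.$$

For evenly spaced eigenvalues, $r=\kappa$ again gives the time scale $D\sqrt\kappa$. In general, the best of the choices $r=\kappa,\kappa/2,\dots$ gives a time scale of at least $c\,{\rm Tr}[K^{1/2}]/\log(2\kappa)$ samples.

## 6. Concluding Remark

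We have determined, up to a constant, the best worst-case speed of equivariant SGD with limited memory. Adaptivity, nonlinearity and a large number of extra vectors do not improve on two-vector momentum.

Two questions remain open. First, our bounds need not match when $M$ lies between $D/(\kappa\log^6\kappa)$ and $D$. Second, the proof uses rotational symmetry in an essential way. It does not cover Adam, and it does not settle the conjecture of Sharan et al. for arbitrary algorithms with a bounded number of bits.

## Appendix A. Proofs in Section 4

### A.1 Inner Products Reveal Little about the Noise

In the next lemma, $Xu$ is independent of $XW$ but not of $XX^{\rm T}$. The lemma bounds how well a method that sees both can align with $Xu$.

**Lemma 1.** *Let $X\in\mathbb R^{b\times D}$ have independent $\mathcal N(0,K)$ rows, and let $N\ge10M$. Fix $W\in\mathbb R^{D\times(M+1)}$ and $u\in\mathbb R^D$ with $W^{\rm T}Ku=0$. Let $\Pi$ be an orthogonal projection of $\mathbb R^b$, of rank at most $M$, that is a measurable function of $(XX^{\rm T},XW)$. Then*
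$$\mathbb E|\Pi Xu|^2\le\Big(4M+\frac{112\,b^2}N\Big)u^{\rm T}Ku.$$

*Proof.* Assume $u\ne0$. Put $a=Ku$, $\xi=Xu$, $\sigma^2=u^{\rm T}Ku$ and $\ell=\|K\|$. Within the span of the eigenvectors with eigenvalues in $[\ell/2,\ell]$, take the subspace orthogonal to $u$, $a$, $Ka$ and the columns of $W$. Let $Q$ be its orthogonal projection. Its dimension $N'$ is at least $N-M-4\ge N/2$.

*Step 1: an exact identity.* Let $f$ be a unit vector in the range of $Q$, and put $G=af^{\rm T}-fa^{\rm T}$. Since $G$ is antisymmetric and $GW=0$, the flow $X\mapsto Xe^{\tau G}$ preserves Lebesgue measure, $XX^{\rm T}$ and $XW$. It therefore preserves $\Pi$.

Put $F=\xi^{\rm T}\Pi Xf$ and $\mathcal H=\frac12{\rm Tr}[XK^{-1}X^{\rm T}]$. Their derivatives along the flow at $\tau=0$ are
$$\dot F=-\sigma^2(Xf)^{\rm T}\Pi Xf+\xi^{\rm T}\Pi Xa,\qquad\dot{\mathcal H}=(XK^{-1}f)^{\rm T}Xa-(Xf)^{\rm T}\xi.$$
The integral of $Fe^{-\mathcal H}$ is unchanged by the flow, so $\mathbb E\dot F=\mathbb E[F\dot{\mathcal H}]$. Differentiation under the integral is valid because $\Pi$ is bounded and constant along orbits, and the other factors are dominated by a polynomial times a Gaussian.

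Sum this identity over an orthonormal basis $f$ of the range of $Q$. With $S_0=XQX^{\rm T}$, $S_1=XQK^{-1}X^{\rm T}$ and $T={\rm Tr}[QK]\ge N'\ell/2$, we obtain
$$T\,\mathbb E|\Pi\xi|^2=\sigma^2\,\mathbb E\,{\rm Tr}[\Pi S_0]+\mathbb E\,\xi^{\rm T}\Pi\big[(S_1-N'I)Xa-(S_0-TI)\xi\big].\tag{5}$$

*Step 2: estimates.* For a standard Gaussian $Z\in\mathbb R^{b\times D}$ and a fixed matrix $H$, the matrix $ZHZ^{\rm T}$ has mean ${\rm Tr}[H]I$, and each entry has variance at most $2\|H\|_F^2$. Taking $H=K^{1/2}QK^{\pm1/2}$ gives
$$\mathbb E\|S_0-TI\|_F^2\le2b^2\ell^2N',\qquad\mathbb E\|S_1-N'I\|_F^2\le4b^2N'.$$

By the choice of $Q$, the Gaussian matrices $XQ$ and $XK^{-1}Q$ are uncorrelated with $\xi$ and $Xa$. Hence $(S_0,S_1)$ is independent of $(\xi,Xa)$. Moreover, $\xi$ has covariance $\sigma^2I$, and $Xa$ has covariance $(a^{\rm T}Ka)I\preceq\ell^2\sigma^2I$. Therefore
$$\mathbb E|(S_0-TI)\xi|^2\le2\sigma^2b^2\ell^2N',\qquad\mathbb E|(S_1-N'I)Xa|^2\le4\sigma^2b^2\ell^2N'.$$
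Also, ${\rm Tr}[\Pi S_0]\le MT+\sqrt M\,\|S_0-TI\|_F$.

Put $s^2=\mathbb E|\Pi\xi|^2/\sigma^2$ and $\gamma=b/\sqrt{N'}$. Applying Cauchy–Schwarz in (5) gives
$$s^2\le M+3\sqrt M\gamma+7\gamma s\le2M+28\gamma^2+s^2/2.$$
Thus $s^2\le4M+56\gamma^2\le4M+112b^2/N$. ∎

### A.2 Proof of Theorem 2

Split the $n$ samples into consecutive blocks of length $b$, with a possibly shorter last block. The blocks are used only in the analysis. Write $V=[v_1,\dots,v_M]$ and $W=[w^*,V]$.

*Step 1: the form of one block.* Let $\mathcal F$ be generated by the seed, the initial vectors and all earlier blocks. Let $X\in\mathbb R^{b'\times D}$, with $b'\le b$, hold the samples of the current block. Let $V$ and $W$ denote the values at its start. At its end the stored vectors are
$$V'=VA+X^{\rm T}B,\qquad A\in\mathbb R^{M\times M},\quad B\in\mathbb R^{b'\times M},\tag{6}$$
where, given $\mathcal F$, the matrices $A$ and $B$ are measurable functions of $(XX^{\rm T},XW)$. This follows by induction over the steps of the block: if the current vectors have this form, then every scalar recorded next is such a function.

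Let $\Pi$ be the orthogonal projection onto the column space of $B$. Given $\mathcal F$, it satisfies the hypothesis of Lemma 1.

*Step 2: the polynomial.* We attach to $W$ a row of real polynomials $p(z)=(1,p_V(z))$, starting from $p_V=0$. Gaussian regression gives
$$\mathbb E[X^{\rm T}\mid\mathcal F,XW]=KW(W^{\rm T}KW)^+(XW)^{\rm T},$$
where $+$ denotes the pseudoinverse. We imitate this formula with $z$ in place of the first factor $K$, and define
$$s(z)=z\,XW(W^{\rm T}KW)^+p(z)^{\rm T},\qquad p_{V'}(z)=p_V(z)A+s(z)^{\rm T}B.\tag{7}$$
By induction, $p_V(0)=0$ after every block. At the end, let $q$ be $1$ minus the polynomial attached to $v_1$. Then $q(0)=1$, and $q$ does not depend on any band.

*Step 3: a potential.* Fix a band $E$ as in the theorem, and let $k$ be its largest eigenvalue. Call $u\in E+iE$ a *witness* for $z$ if $u^{\rm T}W=p(z)$. Let $\Phi(z)$ be the least value of $|u|^2$ over all witnesses. We show below that, almost surely, witnesses exist for all $z$ after every block. Then $\Phi(z)=p(z)(W^{\rm T}PW)^+p(z)^*$, which is jointly measurable in $z$ and the data.

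Every witness satisfies $u^{\rm T}w^*=1$. At the final time it also satisfies $u^{\rm T}e_n=q(z)$. Hence
$$\Phi(z)|Pw^*|^2\ge1,\qquad|q(z)|^2\le\Phi_{\rm final}(z)\,|Pe_n|^2.$$
Taking $z=0$ shows that $Pe_n\ne0$. It now suffices to bound $\mathbb E\log(\Phi_{\rm final}(z)|Pw^*|^2)$ by the right side of (3).

Initially, $1/\Phi(z)$ is the squared distance from $Pw^*$ to the column space of $PV$, which is a uniformly random $M$-dimensional subspace of $E$. Thus $1/(\Phi(z)|Pw^*|^2)$ has the ${\rm Beta}(\frac{d-M}2,\frac M2)$ distribution. By Jensen's inequality,
$$\mathbb E\log\big(\Phi_{\rm initial}(z)|Pw^*|^2\big)\le\log\frac{d-2}{d-M-2}\le\frac{CM}d.\tag{8}$$

*Step 4: updating a witness.* Condition on $\mathcal F$, and let $u$ be the witness of least norm. Let $E'$ be the subspace of $E$ orthogonal to the columns of $W$. Its dimension satisfies $d'\ge d-M-1\ge d/2\ge16b$. By minimality, $u$ is orthogonal to $E'$.

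Put $\eta=s(z)-Xu$. Suppose that $u'\in E'+iE'$ solves $Xu'=\Pi\eta$. Then $(u+u')^{\rm T}W=p(z)$. Since $B^{\rm T}\Pi=B^{\rm T}$, we also have $B^{\rm T}X(u+u')=B^{\rm T}s(z)$. By (6) and (7), $u+u'$ is a witness after the block.

In an orthonormal basis of $E'$, the restriction of $X$ to $E'$ equals $ZK'^{1/2}$. Here $Z$ is a standard Gaussian $b'\times d'$ matrix and $K'\succeq(k/2)I$. This restriction is almost surely onto, so witnesses exist for all $z$ simultaneously.

Let $s_{\min}$ be the smallest singular value of $Z$. We can choose $u'$ with $|u'|^2\le2|\Pi\eta|^2/(ks_{\min}^2)$. The new potential satisfies $\Phi'(z)\le|u|^2+|u'|^2$. Using $1+xy\le(1+x)\max(1,y)$ for $x,y\ge0$, we get
$$\log\frac{\Phi'(z)}{\Phi(z)}\le\frac{8|\Pi\eta|^2}{kd'|u|^2}+\log^+\frac{d'}{4s_{\min}^2}.\tag{9}$$

*Step 5: the first term of (9).* Let $R=W(W^{\rm T}KW)^+W^{\rm T}K$. This is the projection onto the column space of $W$ that is orthogonal for the inner product defined by $K$. Since $p(z)^{\rm T}=W^{\rm T}u$, we have $s(z)=zXRK^{-1}u$, and so
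$$\eta=XR(zK^{-1}-I)u-X(I-R)u.$$
Both $R$ and $I-R$ are contractions in the $K$-norm. The first vector on the right therefore has expected squared norm at most $b'k\,r_E(z)^2|u|^2$.

For the second vector, $W^{\rm T}K(I-R)=0$, so Lemma 1 applies to the real and imaginary parts of $(I-R)u$. Together these give
$$\mathbb E\big[|\Pi\eta|^2\mid\mathcal F\big]\le Ck|u|^2\Big(b'r_E(z)^2+M+\frac{b'^2}N\Big).\tag{10}$$

*Step 6: the second term of (9).* We use two standard facts. The first is the mean of an inverse Wishart matrix, $\mathbb E\,{\rm Tr}[(ZZ^{\rm T})^{-1}]=b'/(d'-b'-1)$. The second is the bound of Davidson and Szarek (2001): for $\tau>0$,
$$\mathbb P\big(s_{\min}\le\sqrt{d'}-\sqrt{b'}-\tau\big)\le e^{-\tau^2/2}.$$
For $Y=d'/(4s_{\min}^2)$, they give $\mathbb EY\le b'$ and $\mathbb P(Y>1)\le e^{-d'/32}$. Since $\log^+Y\le\sqrt Y\,\mathbf 1_{Y>1}$, Cauchy–Schwarz yields
$$\mathbb E\log^+Y\le\sqrt{b'}\,e^{-d'/64}\le C/d.\tag{11}$$

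*Step 7: summation.* By (9)–(11), a block of length $b'$ increases $\mathbb E\log\Phi(z)$ by at most
$$\frac Cd\Big(b'r_E(z)^2+M+\frac{b'b}N\Big).$$
There are at most $n/b+1$ blocks, and their lengths sum to $n$. Adding (8) proves (3). ∎

### A.3 Proof of Corollary 2

The Jensen property and $q(0)=1$ give $\sum_i\int\log|q|^2\,d\omega_i\ge0$. Hence
$$\sum_im_i\log\frac{|P_iw^*|^2}{|P_ie_n|^2}\le\sum_i\int\log^+\frac{|q(z)|^2|P_iw^*|^2}{|P_ie_n|^2}\,d\omega_i(z).$$
The right side is nonnegative, so it also bounds the positive part of the left side. Take expectations, and use Tonelli's theorem and (3). ∎

### A.4 Construction of the Spectrum

**Lemma 2.** *Let $\kappa\ge100$. There are $J\le C\log^3\kappa$ points $k_1,\dots,k_J\in[1,\kappa]$, with $k_1=1$, and nonnegative measures $\omega_0,\dots,\omega_J$ whose sum is a Jensen measure, such that*
$$\int|1-z/\kappa|^2\,d\omega_0\le\frac C{\sqrt\kappa},\qquad|1-z/k_i|^2\le\frac1\kappa\ \text{ on the support of }\omega_i\quad(i\ge1).$$

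*Proof.* We work in the variable $\zeta=z-1$. Put
$$\beta=\frac12-\frac1{\log\kappa}\in\Big[\frac14,\frac12\Big],\qquad\delta=\kappa^{-1/2},\qquad h=\frac{c_0}{\log^2\kappa},$$
where $c_0\le1$ is a small universal constant. For $j\in\mathbb Z$, let $\rho_j=e^{jh}$, and let $\Delta_j$ be the closed disc with center $\rho_j$ and radius $\delta\rho_j$. The series
$$U(\zeta)=h\sum_{j\in\mathbb Z}\rho_j^\beta\log|1-\zeta/\rho_j|$$
converges locally uniformly away from $0$ and the points $\rho_j$, and is harmonic there. Summing its exponentially decaying tails gives $U(-1)\le C$.

*Step 1: a lower bound for $U$.* Let $\zeta\ne0$ lie outside the interiors of all the discs, and let $\theta=|\arg\zeta|\in[0,\pi]$. We claim that
$$U(\zeta)\ge\theta|\zeta|^\beta.\tag{12}$$
Put $F(t)=e^{\beta t}\log\max\{|1-e^{i\theta-t}|,\delta\}$. The truncation at $\delta$ is inactive at the points $t_j=jh-\log|\zeta|$, so $U(\zeta)=|\zeta|^\beta h\sum_jF(t_j)$.

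For $|\arg s|<\pi$ we have the classical integral
$$\int_0^\infty x^{\beta-1}\log(1+s/x)\,dx=\frac{\pi s^\beta}{\beta\sin\pi\beta}.$$
Take real parts at $s=-e^{i\theta}$, and note that truncation only increases the integrand. This gives
$$\int_{\mathbb R}F\ge2\pi\cos\big(\beta(\pi-\theta)\big)=2\pi\sin\Big(\frac\pi{\log\kappa}+\beta\theta\Big)\ge\frac{4\pi}{\log\kappa}+\theta.$$
The case $\theta=0$ follows by continuity.

The Riemann sum $h\sum_jF(t_j)$ differs from $\int F$ by at most $h$ times the total variation of $F$. For $|t|\ge1$, we have $|F'(t)|\le C(1+|t|)e^{-|t|/4}$. On $[-1,1]$, the logarithmic factor of $F$ is at most $2+\log(1/\delta)$ in absolute value. It has at most two intervals of monotonicity, because $x\mapsto|1-e^{i\theta}x|$ is convex.

The total variation is thus at most $C\log\kappa$, and the error is at most $Cc_0/\log\kappa$. This proves (12) for small $c_0$.

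*Step 2: the measure.* Remove all the discs from the annulus $\delta<|\zeta|<\kappa-1$. Let $\Omega$ be the component containing $\zeta=-1$, which is the point $z=0$. Let $\omega$ be the harmonic measure of $\Omega$ at this point. It is a Jensen measure.

Since $U$ is harmonic near $\overline\Omega$, we have $\int U\,d\omega=U(-1)\le C$. By (12), $U\ge0$ on $\partial\Omega$. On the outer circle, $U\ge c\theta\sqrt\kappa$ because $\kappa^\beta=\sqrt\kappa/e$, while $|1-z/\kappa|\le\theta\le\pi$. The outer circle therefore contributes at most $C/\sqrt\kappa$ to $\int|1-z/\kappa|^2d\omega$.

Let $\omega_0$ be the part of $\omega$ on the outer circle and on the discs with $\rho_j>\kappa-1$. Points of $\partial\Omega$ on these discs satisfy $|1-z/\kappa|\le3\delta$, so the first bound of the lemma holds.

Assign the inner circle to $k_1=1$. Assign each remaining circle $\partial\Delta_j$ that meets $\partial\Omega$ to the point $1+\rho_j$, breaking ties arbitrarily. On each of these pieces, $|1-z/k_i|\le\delta$. The relevant $\rho_j$ lie in $[\delta/2,\kappa-1]$, so $J\le2+h^{-1}\log(2\kappa/\delta)\le C\log^3\kappa$. ∎

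### A.5 Proof of Theorem 1

Take the points and measures of Lemma 2, with masses $m_i$, and put $k_0=\kappa$. Split $\mathbb R^D$ into orthogonal subspaces $E_0,\dots,E_J$ of dimensions
$$d_i=\Big\lceil\frac D8\Big(m_i+\frac1J\Big)\Big\rceil\quad(i\ge1),\qquad d_0=D-\sum_{i\ge1}d_i.$$
Let $K$ act as $k_i$ on $E_i$. The hypothesis on $M$ gives $J\le D/4$, so $N\ge d_0\ge D/2$. Every $d_i$ is at least $\max(m_i,1/J)D/8$.

Choose $b=\lceil\sqrt{MD}\rceil$, so that $\vartheta\le5\sqrt{M/D}$. The hypothesis also gives $J\sqrt{M/D}\le C\sqrt{c/\kappa}$. For small $c$, it follows that $M\le b\le\min_id_i/32$.

Apply Corollary 2, omitting the indices with $m_i=0$. The right side of (4) is at most
$$\frac{Cn}D\Big(\frac1{\sqrt\kappa}+\frac J\kappa+J\vartheta\Big)+\frac{CJM}D\le\frac{C'n}{D\sqrt\kappa}+\frac1\kappa,\tag{13}$$
again for small $c$.

(a) Choose $w^*$ with $|P_iw^*|^2=m_i$. This is a unit vector. The weighted arithmetic–geometric mean inequality gives
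$$|e_n|^2\ge\prod_i\big(|P_ie_n|^2/m_i\big)^{m_i}.\tag{14}$$
Together with (4) and (13), this proves (2).

(b) Choose instead $k_i|P_iw^*|^2=m_i$. Then $L(\hat w_n)/L(0)\ge\sum_im_i|P_ie_n|^2/|P_iw^*|^2$, and the same argument applies.

(c) Condition on $w^*$ and use (14). The bound acquires the extra term $\sum_im_i\log^+(m_i/|P_iw^*|^2)$. The variable $|P_iw^*|^2$ has the ${\rm Beta}(\frac{d_i}2,\frac{D-d_i}2)$ distribution, so
$$\mathbb E\frac{m_i}{|P_iw^*|^2}=\frac{m_i(D-2)}{d_i-2}\le16.$$
Since $\log^+x\le x$, the extra term has expectation at most $16$. ∎

### A.6 Proof of Proposition 1

Put $\lambda=1/((D+2)\kappa)$ and $\alpha=1/((D+2)\sqrt\kappa)$. Start from $w=v=0$, output $w$, and update by
$$\bar w=\frac{w+\alpha v}{1+\alpha},\qquad g=x(x^{\rm T}\bar w-y),\qquad w'=\bar w-\lambda g,\qquad v'=(1-\alpha)v+\alpha\bar w-\alpha g.$$
This rule commutes with translations, so we measure all points from $w^*$. Write $|v|_*^2=v^{\rm T}K^{-1}v\le|v|^2$ and $\bar v=(1-\alpha)v+\alpha\bar w$.

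The Gaussian fourth moments satisfy $\mathbb E[|x|^2xx^{\rm T}]\preceq K/\lambda$ and $\mathbb E[|x|_*^2xx^{\rm T}]=(D+2)K$. Since $\alpha^2(D+2)=\lambda$, convexity gives
$$\mathbb E|w'|^2\le|\bar w|^2-\lambda\bar w^{\rm T}K\bar w,$$
$$\mathbb E|v'|_*^2\le(1-\alpha)|v|_*^2+\alpha|\bar w|^2-2\alpha\bar v^{\rm T}\bar w+\lambda\bar w^{\rm T}K\bar w.$$
Also $\alpha\bar v=\bar w-(1-\alpha)w$, so $-2\alpha\bar v^{\rm T}\bar w\le(1-\alpha)|w|^2-(1+\alpha)|\bar w|^2$. Adding these inequalities,
$$\mathbb E\big[|w'|^2+|v'|_*^2\big]\le(1-\alpha)\big(|w|^2+|v|_*^2\big).$$
The initial value of $|w|^2+|v|_*^2$ is at most $2|w^*|^2$, which proves the claim. ∎

## Appendix B. Proofs in Section 5

### B.1 Proof of Corollary 3

Let $c_1\le1$ be the constant in the hypothesis of Theorem 1, and put
$$\kappa'=\min\Big\{\kappa,\ \frac{c_1D/M}{\log^6(D/M)}\Big\}.$$
If $D/M$ exceeds a universal constant, then $\kappa'\ge100$ and $\kappa'\log^6\kappa'\le c_1D/M$. Apply Theorem 1(a) with $\kappa'$, followed by Markov's inequality. ∎

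### B.2 Proof of Theorem 3

Let $\mu_0>0$ be a lower bound for the density, and put $\mu_r=\mu([r/2,r])$. Take $b=\lceil\sqrt{MD}\rceil=o(D)$. The number $N$ and the dimension of the band of any fixed subinterval are of order $D$. Hence Corollary 2 applies for large $D$, and $\vartheta\to0$. Let $E_0$ be the band of $[r/2,r]$.

If $r\le4$, use only $E_0$ and the point mass at $0$. The right side of (4) tends to $Ct/\mu_r\le2Ct/(\sqrt r\mu_r)$.

If $r>4$, let $\omega$ be the harmonic measure at $0$ of the slit disc $\{|z-1|<r-1\}\setminus[1,r]$. The bounded harmonic function
$$\frac4\pi\,{\rm Re}\arctan\sqrt{\frac{1-z}{r-1}}$$
equals $1$ on the circle and $0$ on the slit. The circle therefore has mass at most $2/\sqrt r$. Assign it to $E_0$, and note that $r_{E_0}\le3$ there.

Cut the slit into equal intervals of length $\delta\le1$, and assign each to its own band. On each interval, $r_{E_i}\le\delta$ and $\lim d_i/D\ge\mu_0\delta$. The upper limit of the right side of (4) is then at most
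$$Ct\Big(\frac{18}{\sqrt r\,\mu_r}+\frac\delta{\mu_0}\Big).$$
Choose $\delta$, depending only on $\mu$ and $r$, so that the second term is at most the first.

In both cases $|e_n|^2\ge\prod_i|P_ie_n|^{2m_i}$. So $\mathbb E\log^+(1/|e_n|^2)$ exceeds the left side of (4), averaged over $w^*$, by at most
$$\sum_im_i\,\mathbb E\log\frac1{|P_iw^*|^2}\le\max_i\log\frac{D-2}{d_i-2}.$$
This converges to a finite constant $A(\mu,r)$. ∎
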